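\documentclass[5p]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\hfill$\Box$\par\bigskip\par}

\begin{document}

\begin{frontmatter}

\title{A short proof that conjunctive queries are not efficiently PAC learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short, self-contained proof of a theorem of ten Cate, Funk,
Jung and Lutz: unless $\text{RP}=\text{NP}$, no class of unary conjunctive
queries that contains the path queries is efficiently PAC learnable, even over
a fixed schema and with all examples taken from one database instance. We reduce
from the independent set problem, using one negative example that forces every
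fitting query to spell out a solution along a directed walk. As a result, the
proof (i)~puts no query into a normal form, (ii)~never evaluates a query, and
(iii)~makes no use of the polynomial-size fitting property.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Conjunctive queries (CQs) are the database queries built from relational atoms by
conjunction and existential quantification. A basic question about them is
whether they can be learned from examples in Valiant's \emph{Probably
Approximately Correct} (PAC) model~\cite{Valiant}. In this model the learner sees
random pairs $(I,a)$ of a database instance and a value, each labeled by whether
$a$ is an answer to a hidden target query on~$I$. In polynomial time, it has to
find a query that is likely to agree with the target on most such pairs.

Ten Cate, Funk, Jung and Lutz gave a very general negative answer. This note
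contains a simpler proof of their theorem.

\begin{theorem}[{\cite[Theorem~1.1]{CFJL}}]\label{thm:main}
Let $\mathbf{S}$ be a fixed schema that has a binary symbol $R$ and a unary
symbol $P$, and let $C$ be a class of unary CQs over $\mathbf{S}$ containing every
path-CQ. Unless $\text{RP}=\text{NP}$, the class $C$ is not efficiently PAC
learnable, even with respect to single-instance distributions.
\end{theorem}

A distribution is \emph{single-instance} if all examples in its support have the
same instance $I$. A \emph{path-CQ} is a query
\[
 q_{n,T}(x_0) := \exists x_1\ldots x_n
 \Bigl(\bigwedge_{j=1}^{n} R(x_{j-1},x_j)\land\bigwedge_{j\in T}P(x_j)\Bigr)
\]
with $T\subseteq\{0,\ldots,n\}$. The theorem thus covers the path-CQs, the class
of all unary CQs, and every class in between.

The usual way to prove such a result is to encode an NP-hard problem by labeled
examples, run the learner, and test whether its output fits the examples. The
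obstacle here is that the output may be an arbitrary CQ, and evaluating CQs is
NP-hard. The proof in~\cite{CFJL}, which is the simplest earlier proof that we
know of, takes four steps.
\begin{enumerate}
\item A quotient construction turns CQs into tree-shaped CQs that are equivalent
on tree-shaped instances (Lemma~5.2 there).
\item Yannakakis's algorithm~\cite{Yannakakis} then evaluates CQs on these
instances (Proposition~5.3).
\item 3CNF formulas are encoded by tree-shaped examples, and a satisfying
assignment is read off a suitable subtree of the quotient of a fitting query
(Lemma~5.5).
\item The example space is restricted to obtain the polynomial-size fitting
property, so that a general reduction from fitting to learning applies
(Propositions~2.6 and~2.8).
\end{enumerate}

We choose the examples so that nothing about a fitting query matters except the
directed walks that leave its free variable. Given a graph $G$ and a number $k$,
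the positive examples ensure that on \emph{every} such walk, the positions
carrying $P$ form an independent set of~$G$. One negative example ensures that
\emph{some} such walk carries $P$ at least $k$ times. Breadth-first search finds
this walk, and we check the resulting set against $G$ itself. The whole proof is
one lemma followed by the standard sampling argument. The only result used
without proof is the NP-completeness of the independent set problem.

\subsection{Related work}

Haussler~\cite{Haussler} and Kietz~\cite{Kietz} obtain hardness results for
learning CQs when the number of unary symbols is unbounded. Cohen~\cite{Cohen}
treats path queries over a fixed schema in the PAC prediction model, under
cryptographic assumptions. The reduction in~\cite{CFJL} builds on those of
Haussler and Kietz. We borrow from it the shape of the positive examples: a root
with two branches, each lacking one $P$-fact. There the two gaps stand for
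complementary literals, and here for the ends of an edge. The sampling argument
is that of Pitt and Valiant~\cite{PittValiant}.

Our negative example is modeled on the Gallai--Hasse--Roy--Vitaver theorem, in
the following form: a digraph maps homomorphically to the transitive tournament
on $k$ vertices if and only if it has no directed walk with $k$ edges
(see~\cite{HellNesetril}). We adapt the classical proof, which labels each vertex
by the length of a longest walk ending there. Erd\H{o}s, Tardif and
Tardos~\cite{ETT} construct such \emph{dual} structures for all regular families
of caterpillars, at an exponential cost in general.

Duals have served as negative examples before. They characterize most-general
fitting CQs in~\cite{CDFL}, and they give sample-size lower bounds for algorithms
that return most-general fitting queries in~\cite{SAT,Generalize}. Funk, Jung and
Voellmer~\cite{FJV} reduce the hitting set problem to a fitting problem in which
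a bound on the size of the hypothesis controls the size of the solution. What is
new here, to our knowledge, is the use of a small dual to force a solution of an
NP-hard problem to appear in every fitting CQ, whatever its size and shape.

\section{Preliminaries}

\subsection{Conjunctive Queries}

We write $[n]=\{1,\ldots,n\}$. Fix a \emph{schema} $\mathbf{S}$, that is, finitely
many relation symbols, each with an arity. An \emph{instance} consists of finitely
many \emph{facts} $S(a_1,\ldots,a_r)$, where $S\in\mathbf{S}$ has arity $r$ and the
$a_i$ are \emph{values}. A \emph{unary CQ} $q(x)$ is a conjunction of \emph{atoms}
$S(y_1,\ldots,y_r)$ over variables, in which $x$ occurs and all other variables
are existentially quantified. A \emph{homomorphism} from $q$ to an instance $I$
maps variables to values so that every atom of $q$ becomes a fact of $I$. We write
$a\in q(I)$ if some homomorphism sends $x$ to $a$.

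\subsection{Computational Learning Theory}

An \emph{example} is a pair $(I,a)$ with $a$ a value occurring in $I$. A query $q$
labels it \emph{positive} if $a\in q(I)$ and \emph{negative} otherwise. The query
\emph{fits} a set of labeled examples if it reproduces all their labels. For a
distribution $D$ on examples, the \emph{error} of $q$ relative to a target $q^*$ is
the probability that $q$ and $q^*$ label an example drawn from $D$ differently.
We use the same learning model as~\cite[Definition~2.5]{CFJL}.

\begin{definition}[Efficient PAC learnability]\label{def:pac}
A class $C$ of unary CQs is \emph{efficiently PAC learnable} if there are a
polynomial $f$ and a randomized polynomial-time algorithm $A$, mapping samples of
labeled examples to queries in $C$, with the following property. Let
$\delta,\epsilon\in(0,1)$, let $q^*\in C$ have size at most $s$, and let $D$ be a
distribution on examples of size at most $m$. Given at least
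$f(1/\delta,1/\epsilon,s,m)$ independent draws from $D$, labeled by $q^*$, the
algorithm returns a query of error at most $\epsilon$ with probability at least
$1-\delta$.
\end{definition}

Learnability \emph{with respect to single-instance distributions} asks for this
guarantee only when $D$ is single-instance.

A problem is in RP if some randomized polynomial-time algorithm always rejects
no-instances and accepts yes-instances with probability at least $1/2$.

\section{Non-Efficient PAC Learnability}

\subsection{Walks and Marks}

A \emph{walk} from $c_0$ to $c_\ell$ in an instance is a sequence of values
$c_0,\ldots,c_\ell$, with $\ell\geq 0$, such that $R(c_{j-1},c_j)$ is a fact for
all $j\in[\ell]$. Its \emph{marks} are the positions $j\in[\ell]$ for which
$P(c_j)$ is a fact. Walks and marks in a CQ are defined in the same way, with
variables and atoms in place of values and facts. A homomorphism maps each walk
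to a walk, and every mark of the former is a mark of the latter.

\subsection{A reduction from independent set}

Let $G=([n],F)$ be a simple graph and let $k\in[n]$. A set $T\subseteq[n]$ is
\emph{independent} if it includes no edge $e\in F$. It is NP-complete to decide
whether $G$ has an independent set of size $k$ (this is the clique
problem~\cite{Karp} for the complement of $G$). We may assume $F\neq\emptyset$.

We build an instance $I$ from two disjoint parts. The \emph{graph part} has values
$r_e$ for $e\in F$ and $a_{u,j}$ for $u,j\in[n]$, and the facts
\begin{itemize}
\item $R(r_e,a_{u,1})$ for $u\in e$,
\item $R(a_{u,j},a_{u,j+1})$ for $j<n$,
\item $P(a_{u,j})$ for $j\neq u$.
\end{itemize}
The \emph{counter} has the values $-1,0,1,\ldots,2k-2$ and the facts
\begin{itemize}
\item $R(i,j)$ for $i<j$,
\item $R(i,i)$ for even $i$ and for $i=-1$,
\item $P(i)$ for odd $i$, including $i=-1$.
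\end{itemize}
Let $E$ consist of the positive examples $(I,r_e)$ for $e\in F$ and the negative
example $(I,0)$.

\begin{example}
Let $n=3$, $F=\{\{1,2\},\{2,3\}\}$ and $k=2$. In the picture of $I$ below, arrows
are $R$-facts, shaded values satisfy $P$, and $a_{u,j}$ is in row $u$ and column
$j$ of the grid.
\begin{center}
\begin{tikzpicture}[>=stealth,x=8.5mm,y=6mm,font=\scriptsize,
  v/.style={circle,draw,inner sep=0pt,minimum size=7pt},
  w/.style={circle,draw,inner sep=0pt,minimum size=14pt},
  p/.style={fill=black!30}]
\foreach \row in {1,2,3}
  {\node[v] (a\row\row) at (\row,-\row) {};}
\foreach \row/\col in {1/2,1/3,2/1,2/3,3/1,3/2}
  {\node[v,p] (a\row\col) at (\col,-\row) {};}
\node[v,label=left:{$r_{\{1,2\}}$}] (e) at (0.1,-1.5) {};
\node[v,label=left:{$r_{\{2,3\}}$}] (f) at (0.1,-2.5) {};
\node[w,p] (cm) at (4.1,-2) {$-1$};
\node[w]   (c0) at (5.2,-2) {$0$};
\node[w,p] (c1) at (6.3,-2) {$1$};
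\node[w]   (c2) at (7.4,-2) {$2$};
\foreach \src/\tgt in {e/a11,e/a21,f/a21,f/a31,a11/a12,a12/a13,%
  a21/a22,a22/a23,a31/a32,a32/a33,cm/c0,c0/c1,c1/c2}
  {\draw[->] (\src) -- (\tgt);}
\path[->] (cm) edge[bend right=40] (c1)
          (c0) edge[bend right=40] (c2)
          (cm) edge[bend right=55] (c2)
          (cm) edge[loop above] (cm)
          (c0) edge[loop above] (c0)
          (c2) edge[loop above] (c2);
\end{tikzpicture}
\end{center}
The query $q_{3,\{1,3\}}$ holds at both roots, by way of the middle row. It fails
at $0$, since no walk from $0$ has two marks.
\end{example}

\begin{lemma}\label{lem:reduction}\
\begin{enumerate}
\item If $T$ is an independent set of size $k$, then the path-CQ $q_{n,T}$
fits~$E$.
\item If $q(x)$ is any CQ over $\mathbf{S}$ that fits $E$, then
\begin{enumerate}
\item the marks of every walk from $x$ in $q$ form an independent set of $G$, and
\item some walk from $x$ in $q$ has exactly $k$ marks.
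\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
1. Every edge $e$ has an end $u\notin T$, and the walk
$r_e,a_{u,1},\ldots,a_{u,n}$ shows that $r_e\in q_{n,T}(I)$. A walk from $0$ never
decreases and cannot stay at an odd value. It therefore visits each of
$1,3,\ldots,2k-3$ at most once and has fewer than $k$ marks. Hence
$0\notin q_{n,T}(I)$.

\smallskip
2(a). Let $T$ be the set of marks of a walk from $x$, and let $e=\{u,v\}\in F$. As
$r_e\in q(I)$, some homomorphism maps the walk to a walk from $r_e$. So
$T\subseteq[n]\setminus\{u\}$ or $T\subseteq[n]\setminus\{v\}$. This holds for
every edge, and $F\neq\emptyset$, so $T$ is an independent subset of $[n]$.

\smallskip
2(b). Since $q$ holds at some $r_e$, it uses only the symbols $R$ and $P$, and it
has no atom $P(x)$ or $R(y,x)$.

Suppose that no walk from $x$ has exactly $k$ marks. Then, by considering
prefixes, all walks from $x$ have fewer than $k$ marks. Call a variable $y$
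\emph{reachable} if there is a walk from $x$ to $y$, and in that case let
$c(y)\leq k-1$ be the largest number of marks of such a walk. Map $q$ into the
counter by
\[
h(y)=\begin{cases}
-1      & \text{if $y$ is not reachable,}\\
2c(y)-1 & \text{if $y$ is reachable, $P(y)\in q$,}\\
2c(y)   & \text{if $y$ is reachable, $P(y)\notin q$.}
\end{cases}
\]
Then $h(x)=0$, and $h(y)$ is odd for every atom $P(y)$. Consider an atom $R(y,z)$.
If $y$ is not reachable, then $R(h(y),h(z))$ is a fact, because $R(-1,i)$ holds
for every value $i$ of the counter. If $y$ is reachable, append $z$ to a walk from
$x$ to $y$ with $c(y)$ marks.
\begin{itemize}
\item If $P(z)\in q$, then $c(z)\geq c(y)+1$, and so $h(z)>2c(y)\geq h(y)$.
\item If $P(z)\notin q$, then $c(z)\geq c(y)$, and so $h(z)\geq 2c(y)\geq h(y)$
with $h(z)$ even.
\end{itemize}
In both cases $R(h(y),h(z))$ is a fact. Thus $h$ is a homomorphism and
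$0\in q(I)$, although $(I,0)$ is a negative example.
\end{proof}

It remains to turn a learner into an algorithm for the independent set problem.

\smallskip

\begin{proof} (of Theorem~\ref{thm:main})
Suppose that $A$ and $f$ witness the efficient PAC learnability of $C$ with
respect to single-instance distributions. Given $G$ and $k$, construct $E$. Let
$s$ and $m$ be bounds, polynomial in $n$, on the sizes of the queries $q_{n,T}$
and of the examples in $E$, respectively. Let $N$ be the least power of two with
$N\geq|E|$. List the members of $E$, repeating one of them so that the list has
$N$ entries and can be sampled with fair coins. Then proceed as follows.
\begin{enumerate}
\item Draw $\lceil f(2,2N,s,m)\rceil$ entries of the list uniformly and
independently, and run $A$ on them. Let $q(x)$ be the output.
\item Search $q$ for a walk from $x$ with exactly $k$ marks.
\item Accept if a walk is found and its marks form an independent set of $G$.
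Otherwise reject.
\end{enumerate}
Step~2 is a breadth-first search on the pairs $(y,i)$, with $y$ a variable and
$0\leq i\leq k$, from $(x,0)$ to any pair $(z,k)$. An atom $R(y,z)$ leads from
$(y,i)$ to $(z,i+1)$ if $P(z)\in q$, and to $(z,i)$ otherwise. The algorithm
therefore runs in polynomial time. It accepts only after verifying an independent
set of size $k$, so it rejects all no-instances.

Now let $G$ have an independent set $T$ of size $k$. By
Lemma~\ref{lem:reduction}(1), the sample in Step~1 is labeled according to
$q_{n,T}\in C$, and it is drawn from a single-instance distribution. With
probability at least $1/2$, the output $q$ thus has error at most $1/(2N)$. Each
example in $E$ has probability at least $1/N$, so such a $q$ fits $E$. Then Step~2
finds a walk by Lemma~\ref{lem:reduction}(2b), and Step~3 accepts by
Lemma~\ref{lem:reduction}(2a).

So an NP-complete problem is in RP, and $\text{RP}=\text{NP}$.
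\end{proof}

\begin{remark}\rm
By Lemma~\ref{lem:reduction}, some query in $C$ fits $E$ if and only if $G$ has an
independent set of size $k$. This also reproves~\cite[Theorem~5.6]{CFJL}: for every
class $C$ as in Theorem~\ref{thm:main}, the existence of a fitting query is
NP-hard to decide.
\end{remark}

\begin{remark}\rm
The proof applies equally to learners that receive $\delta,\epsilon,s$ and request
their examples from an oracle. Answer each request with a random entry of the
list, and reject if the learner exceeds its polynomial time bound.
\end{remark}

\begin{remark}\rm
The instances built in~\cite{CFJL} are forests, so that proof also gives hardness
when the examples are required to be tree-shaped. This refinement is not part of
Theorem~\ref{thm:main}, and our reduction does not give it, since the counter is
not a tree.
\end{remark}

\section{Conclusion}

We proved Theorem~\ref{thm:main} by reading an independent set directly off one
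walk in the learner's output. The counter takes care of everything else that a CQ
may contain. Walks that branch and merge are handled by the maximum in the
definition of $c(y)$, and all variables that no walk from $x$ reaches are sent to
the value $-1$. For this reason one argument serves for path-CQs and for
arbitrary CQs alike.

\end{document}
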